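# Learning and self-confirming equilibrium under ambiguity: a counterexample and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Battigalli, Francetich, Lanzani and Marinacci (2019) states that the actions and beliefs of a sophisticated decision maker with smooth ambiguity preferences converge to a self-confirming equilibrium. The theorem cannot be proved at full strength, because it is false. In a problem with three states and three actions, every rational strategy of an ambiguity averse agent plays a strictly dominated action forever. I show that the theorem holds across all decision problems exactly when the agent is myopic or ambiguity neutral. A short argument, valid for all ambiguity attitudes, gives a necessary and sufficient condition for convergence. It recovers the theorem under own-action independence of feedback, and under ambiguity aversion with one ambiguous action. It also gives convergence in every problem for an ambiguity averse agent who takes the certainty equivalent after discounting.

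*JEL classification:* C72; D81; D83

*Keywords:* Self-confirming equilibrium; Smooth ambiguity; Experimentation; Consistent planning

## 1. Introduction

This paper concerns the long-run choices of a decision maker (DM) who repeatedly faces the same problem and learns about an unknown probability model from the outcomes of his actions. Battigalli, Francetich, Lanzani and Marinacci (2019, henceforth BFLM) give this DM the smooth ambiguity preferences of Klibanoff et al. (2005). He updates by Bayes rule, cannot commit, and follows a stationary strategy from which no one-period deviation is profitable. Their main theorem, Proposition 3, asserts that under a consistency condition he converges to a self-confirming equilibrium (SCE). I call this assertion the *convergence claim*.

The claim has two parts. The first is that beliefs converge to a limit that is confirmed by the actions played in the long run. The second is that those actions are one-period best replies to the limit. The first part is true. The second fails even with a correctly specified prior and constant absolute ambiguity aversion (Example 3). In fact, it fails in some problem for every positive discount factor and every non-neutral ambiguity attitude (Proposition 1). I therefore do not prove the claim as stated. I give a simple proof of corrected versions.

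The proof compares the value of the DM's strategy with the best one-period value at his limit belief. Convergence to an SCE occurs if and only if the former is asymptotically at least the latter (Proposition 2). Under ambiguity neutrality, this inequality follows in two lines from the one-deviation property. The same two lines work under ambiguity aversion if the DM takes one certainty equivalent of his discounted payoff, where BFLM take one in each period (Proposition 3). For BFLM's own criterion, the inequality holds in four cases, which cover the settings of their comparative dynamics results on convergence (Proposition 4).

The argument needs no Bellman equation and no continuity or convexity of a value function. It never evaluates the strategy at the limit belief. No result of BFLM is used.

**Related literature** For expected utility, the long-run optimality of myopic choices goes back to Easley and Kiefer (1988) and Aghion et al. (1991). The idea of squeezing the value between the myopic optimum and the limit payoff comes from that literature. Battigalli and Lanzani (2024) relate stochastic control to SCE, and include a direct argument for processes that settle in finite time. Esponda et al. (2021) derive myopic optimality at steady states from convexity of the value function. Dynamic programming arguments of this kind do not apply to the non-recursive criteria studied here.

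It is well known that agents who violate expected utility may refuse free information; see Wakker (1988), Siniscalchi (2011) and Li (2020). The counterexamples below produce such a refusal within BFLM's stationary model. The first exploits the fact that sums of quasiconcave functions need not be quasiconcave (cf. Debreu and Koopmans, 1982). The second uses the hedging coin of Raiffa (1961). I know of no earlier correction of the convergence claim.

The probabilistic tools are classical. Square roots of likelihood ratios are the device of Kakutani (1948), and Lemma 2 is an elementary relative of the merging theorem of Blackwell and Dubins (1962).

**Outline** Section 2 sets out the model. Section 3 treats learning under an arbitrary strategy, and Section 4 introduces values and rationality. Section 5 contains the counterexample and the convergence results. Section 6 concludes. Proofs are in the appendix.

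## 2. Framework

### 2.1. Static environment

There are finite sets $A$ of actions, $S$ of states and $M$ of outcomes, a feedback function $f:A\times S\to M$, and a utility function $u:A\times M\to\mathbb R$. A *model* is an element of a compact set $\Theta\subseteq\Delta(S)$, and $\bar\theta\in\Theta$ is the true model. Let $F(a,\theta)$ be the distribution of $f(a,\cdot)$ under $\theta$, and put

$$F_{am}(\theta)=F(a,\theta)(m),\qquad R_a(\theta)=\sum_m u(a,m)F_{am}(\theta).$$

The prior $\mu$ has finite support $\Theta_0$, which need not contain $\bar\theta$.

Ambiguity attitudes are described by a continuous, strictly increasing function $\phi$ on a compact interval $J$, of length $|J|$, that contains all payoffs $R_a(\theta)$. Concave $\phi$ means ambiguity aversion and affine $\phi$ means neutrality. For a belief $\lambda\in\Delta(\Theta_0)$ and a function $x$ on $\Theta_0$, write $\lambda[x]=\sum_\theta\lambda(\theta)x(\theta)$. The certainty equivalent of a $J$-valued $x$, the one-period value of an action, and the best one-period value are

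$$C_\lambda(x)=\phi^{-1}\big(\lambda[\phi\circ x]\big),\qquad \bar V(a,\lambda)=C_\lambda(R_a),\qquad v(\lambda)=\max_{a}\bar V(a,\lambda).$$

The number $C_\lambda(x)$ lies between the least and greatest values of $x$ on $\operatorname{supp}\lambda$. The map $(\lambda,x)\mapsto C_\lambda(x)$ is uniformly continuous, since its domain is compact.

An action $a$ is *$\lambda$-unambiguous* if $F(a,\cdot)$ is constant on $\operatorname{supp}\lambda$, and *$\lambda$-ambiguous* otherwise. Feedback satisfies *own-action independence* if all the maps $f(a,\cdot)$ induce the same partition of $S$.

### 2.2. Dynamic environment

States are i.i.d. under each model, and the DM observes only his actions and their outcomes. A date-$t$ history is a sequence $h=(a_1,m_1,\dots,a_{t-1},m_{t-1})$. Its extension by action $b$ and outcome $m$ is written $hbm$. Its likelihood is $\ell_\theta(h)=\prod_{\tau<t}F_{a_\tau m_\tau}(\theta)$.

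Call $h$ *possible* if $\ell_\theta(h)>0$ for some $\theta\in\Theta_0$. The posterior $\mu_h(\theta)$ is then proportional to $\mu(\theta)\ell_\theta(h)$. Let $\pi(m\mid h,b)=\mu_h[F_{bm}]$. For any functions $(x^m)_{m\in M}$ on $\Theta_0$, Bayes rule gives

$$\mu_h\Big[\sum_m F_{bm}\,x^m\Big]=\sum_m\pi(m\mid h,b)\,\mu_{hbm}[x^m],\tag{1}$$

where outcomes of probability zero are omitted.

A strategy $\alpha$ assigns an action to each history. Given $\alpha$, let $P^h_\theta$ be the law of play that starts at $h$, follows $\alpha$, and draws states from $\theta$. Let $x^h_k(\theta)$ be the expected payoff $k\ge0$ periods after $h$ under this law, so that $x^h_0=R_{\alpha(h)}$. If the DM plays $b$ at $h$ and follows $\alpha$ afterwards, the corresponding expected payoffs are

$$x^{h,b}_0=R_b,\qquad x^{h,b}_{k+1}=\sum_m F_{bm}\,x^{hbm}_k.\tag{2}$$

"Almost surely" refers to the law $P$ of play from the empty history under $\alpha$ and $\bar\theta$. Along a path, $h_t$ is the date-$t$ history, $a_t=\alpha(h_t)$ and $\mu_t=\mu_{h_t}$. The set of actions played infinitely often is $A_\infty$. As $A$ is finite, $a_t\in A_\infty$ for all large $t$.

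**Example 1** *(Prelude).* There are three states and three models. Model $\theta^s$ gives probability one to state $s$. Let $L<c<H$ and $d<c$. Each entry of the table lists the outcome and then the utility.

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| *idle* | $0;\ d$ | $0;\ d$ | $0;\ d$ |
| *test* | $1;\ c$ | $0;\ c$ | $0;\ c$ |
| *bet* | $1;\ c$ | $2;\ H$ | $3;\ L$ |

Idling reveals nothing, testing reveals whether the model is $\theta^1$, and betting reveals the model. Testing strictly dominates idling.

Take $\mu=(\tfrac12,\tfrac p2,\tfrac{1-p}2)$ with $0<p<1$. Only five beliefs can arise: $\mu$, the posterior $\mu'=(0,p,1-p)$, and the three point masses. Let $\alpha^\circ$ be the strategy that idles at $\mu$, bets at $\mu'$ and when sure of $\theta^2$, and tests when sure of $\theta^1$ or of $\theta^3$. ▲

## 3. Models and learning

The following is BFLM's consistency condition. It allows some misspecification, and it holds whenever $\mu(\bar\theta)>0$.

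**Definition 1.** The triple $(\alpha,\mu,\bar\theta)$ is *eventually consistent* if there is a date $T$ such that, almost surely, $h_T$ is possible and $P^{h_T}_\theta=P^{h_T}_{\bar\theta}$ for some $\theta\in\operatorname{supp}\mu_T$.

BFLM also assume that every history with $\ell_{\bar\theta}(h)>0$ is possible. The positive results below do not need this assumption, and the counterexamples satisfy it.

**Lemma 1.** *Under eventual consistency, almost surely, $\mu_t$ converges to a belief $\mu_\infty$, and $F(a,\theta)=F(a,\bar\theta)$ for all $a\in A_\infty$ and $\theta\in\operatorname{supp}\mu_\infty$.*

The models that survive also come to predict that play will stay in $A_\infty$. Let $r_-$ and $r_+$ be the minimum and maximum of $R_a(\bar\theta)$ over $a\in A_\infty$.

**Lemma 2.** *Under eventual consistency, almost surely, there are numbers $\varepsilon_t\to0$ such that*

$$r_--\varepsilon_t\le x^{h_t}_k(\theta)\le r_++\varepsilon_t\qquad\text{for all }t,\ k\ge0,\ \theta\in\operatorname{supp}\mu_\infty .$$

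## 4. Value

Fix a discount factor $\delta\in[0,1)$. BFLM's criterion, their equation (5), is a discounted sum of certainty equivalents. After multiplication by $1-\delta$, the values of conforming at a possible history $h$ and of deviating once to $b$ are

$$V(h)=(1-\delta)\sum_{k\ge0}\delta^kC_{\mu_h}(x^h_k),\qquad V(h,b)=(1-\delta)\sum_{k\ge0}\delta^kC_{\mu_h}(x^{h,b}_k).$$

**Definition 2.** The pair $(\alpha,\mu)$ is *rational* if, on possible histories, $\alpha(h)$ depends only on $\mu_h$ (stationarity) and $V(h)\ge V(h,b)$ for all $b\in A$ (the one-deviation property).

**Example 2** *(Act I).* In Example 1, let $\delta>0$ and put

$$\Psi(\lambda)=(1-\delta)\,C_\lambda(c,H,L)+\delta\,C_\lambda(c,H,c).$$

Suppose that later play follows $\alpha^\circ$.

- Betting yields the payoff vector $(c,H,L)$ now and $(c,H,c)$ in each later period. At belief $\lambda$ it is worth $\Psi(\lambda)$.
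- Testing at $\mu$ yields $c$ now, followed by the same sequence of vectors. It is worth $(1-\delta)c+\delta\Psi(\mu)$.
- An action that pays $r$ for sure and leaves the belief unchanged only postpones the plan. It is worth $(1-\delta)r+\delta V(h)$.

It follows that $(\alpha^\circ,\mu)$ is rational if

$$\Psi(\mu')\ge c\qquad\text{and}\qquad(1-\delta)c+\delta\Psi(\mu)\le d<c.\tag{3}$$

Indeed, at a point mass $\alpha^\circ$ earns the highest available payoff in every period. At $\mu'$, both deviations pay at most $c$ and postpone a plan worth $\Psi(\mu')\ge c$. At $\mu$, conforming is worth $d$. There (3) rules out testing, and it implies $\Psi(\mu)<d$, which rules out betting. ▲

A second criterion reverses the order of discounting and taking certainty equivalents. Let $U^h=(1-\delta)\sum_k\delta^kx^h_k$, and define $U^{h,b}$ likewise. By (2),

$$U^{h,b}=(1-\delta)R_b+\delta\sum_mF_{bm}U^{hbm}.\tag{4}$$

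Set

$$W(h)=C_{\mu_h}(U^h),\qquad W(h,b)=C_{\mu_h}(U^{h,b}).$$

Both criteria assign the value $\bar V(a,\mu_h)$ to playing $a$ forever. They agree on all strategies when $\delta=0$ or $\phi$ is affine.

The next lemma turns one-period deviations into a lower bound. It takes the place of dynamic programming.

**Lemma 3.** *Fix $b\in A$ and $g:\Theta_0\to\mathbb R$. Suppose that uniformly bounded functions $y^h:\Theta_0\to\mathbb R$ satisfy*

$$\mu_h[y^h]\ge\mu_h\Big[(1-\delta)g+\delta\sum_mF_{bm}\,y^{hbm}\Big]$$

*at every possible $h$. Then $\mu_h[y^h]\ge\mu_h[g]$ at every possible $h$.*

## 5. Self-confirming equilibrium and learning

### 5.1. Self-confirming equilibrium

The equilibrium notion is the one-person version of that in Battigalli et al. (2015).

**Definition 3.** A triple $(a,\lambda,\bar\theta)$ is an *SCE* if $F(a,\theta)=F(a,\bar\theta)$ for all $\theta\in\operatorname{supp}\lambda$, and $\bar V(a,\lambda)=v(\lambda)$. Play *converges to an SCE* if, almost surely, $\mu_t$ has a limit $\mu_\infty$ and $(a_t,\mu_\infty,\bar\theta)$ is an SCE for all large $t$.

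**The convergence claim** (BFLM, Proposition 3). *Rationality of $(\alpha,\mu)$ and eventual consistency of $(\alpha,\mu,\bar\theta)$ together imply that play converges to an SCE.*

### 5.2. Failure of convergence

**Example 3** *(Act II).* In Example 1, take

$$\phi(x)=-2^{-x},\qquad\delta=\tfrac12,\qquad p=\tfrac45,\qquad(c,H,L,d)=\big(0,\,4,\,-4,\,-\tfrac1{20}\big).$$

Then $\mu=(\tfrac12,\tfrac25,\tfrac1{10})$, $\mu'=(0,\tfrac45,\tfrac15)$ and $C_\lambda(x)=-\log_2\lambda[2^{-x}]$. Hence

$$\Psi(\mu')=-\tfrac12\log_2\big(\tfrac{13}4\cdot\tfrac14\big)\approx0.150,\qquad\Psi(\mu)=-\tfrac12\log_2\big(\tfrac{17}8\cdot\tfrac58\big)\approx-0.205 .$$

Testing at $\mu$ is worth about $-0.102$, which is less than $d=-0.05$. So (3) holds and $(\alpha^\circ,\mu)$ is rational. Whichever of the three models is true, $\mu(\bar\theta)>0$, so eventual consistency holds. Yet the DM idles forever. Idling is strictly dominated, so it is not a best reply to any belief. **The convergence claim is false.**

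Selecting another rational strategy does not help, because all of them idle forever:

- At a point mass the chosen action is repeated, so the one-deviation property forces the highest payoff.
- At $\mu'$, idling or testing would be repeated forever and be worth at most $0<\Psi(\mu')$. So the DM bets there.
- At $\mu$, testing or betting would then give $V(h)<d$. Idling once, worth $(1-\delta)d+\delta V(h)$, would be a profitable deviation. ▲

The example also refutes BFLM's Lemma 10 and locates the error in its proof. The second equality of the long display there moves a minimum over outcomes inside the sum over dates. In Example 3, the two outcomes of a test lead to the streams of certainty equivalents

$$(0,0,0,\dots)\qquad\text{and}\qquad\big(-\log_2\tfrac{13}4,\,2,\,2,\dots\big).$$

Each has a nonnegative discounted sum, but their termwise minimum has a negative one.

The economic reason for the failure is that the test commits the DM to a bet that he currently dislikes. Before testing, he gives little credit to the later gains from betting, since they do not arise under $\theta^1$. He knows that once $\theta^1$ is excluded he will find those gains sufficient, and so he avoids finding out.

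The failure does not depend on the particular $\phi$ and $\delta$.

**Proposition 1.** *Let $\delta\in(0,1)$ and let $\phi$ be non-affine on $J$. There is a decision problem with payoffs in $J$ and $\mu(\bar\theta)>0$ in which a rational strategy plays a strictly dominated action forever.*

### 5.3. Convergence to SCE

The next result identifies what convergence requires. It holds for every $\phi$, every $\delta$ and every strategy.

**Proposition 2.** *Assume eventual consistency, and let $X$ be either $V$ or $W$. Play converges to an SCE if and only if, almost surely,*

$$\liminf_{t\to\infty}X(h_t)\ge v(\mu_\infty).\tag{5}$$

The intuition is that, in the long run, every surviving model predicts at most $v(\mu_\infty)$ in each future period. The value can reach $v(\mu_\infty)$ only if the current action earns that much too.

A DM who could commit would secure (5) by playing a best reply forever. Under $W$, an ambiguity averse DM secures it without commitment, and stationarity is not needed.

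**Proposition 3.** *Let $\phi$ be concave, and let $\alpha$ satisfy $W(h)\ge W(h,b)$ for every possible $h$ and every $b$. Under eventual consistency, play converges to an SCE. Moreover, a strategy satisfying these inequalities always exists.*

For BFLM's criterion, the claim survives in the following cases.

**Proposition 4.** *Let $(\alpha,\mu)$ be rational and $(\alpha,\mu,\bar\theta)$ eventually consistent. Play converges to an SCE if any one of the following holds:*

*(i) $\delta=0$;*

*(ii) $\phi$ is affine;*

*(iii) feedback satisfies own-action independence;*

*(iv) $\phi$ is concave and at most one action is $\mu$-ambiguous.*

Example 3 has two $\mu$-ambiguous actions, so the bound in (iv) is sharp. Propositions 1 and 4 together determine the preferences for which the claim is valid.

**Corollary 1.** *Given $\phi$ and $\delta$, the convergence claim holds for all decision problems with payoffs in $J$ if and only if $\delta=0$ or $\phi$ is affine.*

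## 6. Concluding remarks

Bayesian learning delivers confirmed beliefs whatever the DM's preferences are. Whether his long-run actions are best replies depends on inequality (5) alone. Consistent planning guarantees this inequality for an ambiguity averse DM who uses $W$. It does not do so for one who uses $V$. Proposition 3 thus gives a general learning foundation for SCE under ambiguity aversion, but for a different intertemporal criterion from BFLM's.

BFLM's later uses of convergence fall within Proposition 4. Case (iii) is the setting of their Corollary 3, cases (ii) and (iv) that of their Propositions 6 and 7, and case (i) that of their Propositions 10 and 11. I have not re-examined the other steps in the proofs of those results.

## Appendix A. Proofs and related material

Two textbook results are used (Williams, 1991, Chapters 11 and 14). First, a nonnegative supermartingale converges almost surely to a finite limit. Second, Lévy's zero–one law states that $P(E\mid h_t)\to\mathbf 1_E$ almost surely for every event $E$ determined by the path of play.

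### A.1. Models and learning

**Proof of Lemma 1.** For $\theta\in\Theta_0$, put

$$Z^\theta_t=\sqrt{\ell_\theta(h_t)/\ell_{\bar\theta}(h_t)},\qquad\rho_\theta(a)=\sum_m\sqrt{F_{am}(\theta)F_{am}(\bar\theta)} .$$

By Cauchy–Schwarz, $\rho_\theta(a)\le1$, with equality only if $F(a,\theta)=F(a,\bar\theta)$. Under $P$ we have $\mathbb E[Z^\theta_{t+1}\mid h_t]=\rho_\theta(a_t)Z^\theta_t$. So $Z^\theta_t$ is a nonnegative supermartingale and has a finite limit $Z^\theta_\infty$. Telescoping gives

$$\mathbb E\sum_{t\ge1}\big(1-\rho_\theta(a_t)\big)Z^\theta_t\le Z^\theta_1=1 .$$

The sum is therefore finite almost surely. Hence $Z^\theta_\infty>0$ implies $\rho_\theta(a)=1$ for every $a\in A_\infty$.

For the model $\theta$ supplied by Definition 1, $Z^\theta_t$ is positive and constant from date $T$ on. So every $h_t$ is possible, and the denominator in

$$\mu_t(\theta)=\frac{\mu(\theta)(Z^\theta_t)^2}{\sum_{\theta'}\mu(\theta')(Z^{\theta'}_t)^2}$$

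has a positive limit. Thus $\mu_t$ converges to a belief with support $\{\theta:Z^\theta_\infty>0\}$. □

**Proof of Lemma 2.** For $B\subseteq A$ and $n\ge1$, let $E_{B,n}$ be the event that $a_\tau\in B$ for all $\tau\ge n$. Fix a path on which Lemma 1 holds and Lévy's law holds for these countably many events. Let $B$ be this path's set $A_\infty$, and let $q_t$ be the $P^{h_t}_{\bar\theta}$-probability that only actions in $B$ are played from date $t$ on. The path lies in some $E_{B,n}$, and for $t\ge n$ we have $q_t=P(E_{B,n}\mid h_t)$. So $q_t\to1$.

Let $\theta\in\operatorname{supp}\mu_\infty$. By Lemma 1, each finite continuation that uses only actions in $B$ has the same probability under $\theta$ as under $\bar\theta$. Hence play stays in $B$ with $P^{h_t}_\theta$-probability $q_t$ as well. For $a\in B$, we have $R_a(\theta)=R_a(\bar\theta)\in[r_-,r_+]$. Take $\varepsilon_t=(1-q_t)|J|$. □

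### A.2. Value

**Proof of Lemma 3.** Let $D(h)=\mu_h[y^h-g]$. Its infimum $D_*$ over possible histories is finite. By the hypothesis and (1),

$$D(h)\ge\delta\sum_m\pi(m\mid h,b)D(hbm)\ge\delta D_* .$$

So $D_*\ge\delta D_*$, and $D_*\ge0$. □

### A.3. Failure of convergence

**Proof of Proposition 1.** *Case 1: $\phi$ is concave.* Since $\phi$ is not affine, some interior point $\xi$ of $J$ has no neighborhood on which $\phi$ is affine. For small $\varepsilon>0$, put

$$y_0=\xi-\varepsilon,\qquad c=\xi+\varepsilon,\qquad y_1=c+2\varepsilon(1-\delta)/\delta,$$

so that $(1-\delta)y_0+\delta y_1=c$. Define $H$ and $L$ by

$$\phi(H)=2\phi(y_1)-\phi(c),\qquad\phi(L)=2\phi(y_0)-\phi(H).$$

Both right-hand sides tend to $\phi(\xi)$ as $\varepsilon\to0$. So for small $\varepsilon$ these points exist in $J$, and $L<c<H$.

Use these payoffs in Example 1 with $p=\frac12$. Then $C_{\mu'}(c,H,L)=y_0$ and $C_{\mu'}(c,H,c)=y_1$, so $\Psi(\mu')=c$. Under $\mu$, the two certainty equivalents are

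$$\phi^{-1}\Big(\frac{\phi(c)+\phi(y_i)}2\Big)\le\frac{c+y_i}2,\qquad i=0,1 .$$

The inequality is strict for $i=0$, because $\phi$ is concave and not affine on $[y_0,c]$. Hence $\Psi(\mu)<c$. With $d=(1-\delta)c+\delta\Psi(\mu)$, condition (3) holds. So $\alpha^\circ$ is rational, and it idles forever.

*Case 2: $\phi$ is not concave.* By continuity, $\phi$ is not midpoint concave. So there are $L<H$ in $J$ with

$$y:=\phi^{-1}\Big(\frac{\phi(H)+\phi(L)}2\Big)>\frac{H+L}2 .$$

Put $c=(1-\delta)y+\delta H$ and $d=\max\{w_1,w_2\}$, where

$$w_1=(1-\delta)c+\delta\Big[(1-\delta)\frac{H+L}2+\delta H\Big],\qquad w_2=(1-\delta)\,\phi^{-1}\Big(\frac{\phi(H)+3\phi(L)}4\Big)+\delta H .$$

Then $L<d<c<H$.

There are eight equally likely models, indexed by $(i,j,z)\in\{0,1\}^3$, and any of them may be the true one. A state consists of the model's index and a fair coin, tossed afresh each period. The actions are as follows.

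- *Idle* pays $d$ and reveals nothing.
- *Test* pays $c$ and reveals $j$ and the coin. On heads it also reveals $i$.
- Each of four *bets* names a pair in $\{0,1\}^2$. It pays $H$ if that pair is $(j,z)$ and $L$ otherwise, and it reveals the model.

At a possible history the DM knows nothing, or $j$ alone, or $(i,j)$ alone, or the model. His belief is uniform over the models that remain. In these four situations, let him respectively idle, bet on $(j,0)$, bet on $(j,1)$, and place the winning bet. This strategy is stationary, and it has the one-deviation property:

- If he knows the model, he earns the highest payoff $H$ forever.
- If he knows $(i,j)$ alone, conforming is worth $(1-\delta)y+\delta H=c$. No other bet is worth more. Idling and testing pay at most $c$ and postpone the plan.
- If he knows $j$ alone, the same comparisons apply except for testing. After a test, the coin decides whether he bets on $(j,0)$ or on $(j,1)$. The expected payoff of that bet is $(H+L)/2$ under every remaining model. So testing is worth $w_1<c$.
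- If he knows nothing, conforming is worth $d$. Testing is worth $w_1$, for the same reason, and each bet is worth $w_2$.

The strategy is therefore rational. It idles forever, although testing strictly dominates idling. □

### A.4. Convergence to SCE

**Proof of Proposition 2.** Fix a path on which Lemmas 1 and 2 hold, and write $v=v(\mu_\infty)$. By Lemma 1, $\bar V(a,\mu_\infty)=R_a(\bar\theta)$ for $a\in A_\infty$. So $r_+\le v$, and every action in $A_\infty$ forms an SCE with $\mu_\infty$ exactly when $r_-=v$.

By uniform continuity of $C$, replacing $C_{\mu_t}$ with $C_{\mu_\infty}$ in $X(h_t)$ changes it by $o(1)$. For large $t$, the function $x^{h_t}_0$ equals $R_{a_t}(\bar\theta)$ on $\operatorname{supp}\mu_\infty$. Lemma 2 therefore gives

$$r_--o(1)\le X(h_t)\le(1-\delta)R_{a_t}(\bar\theta)+\delta v+o(1).$$

An action with payoff $r_-$ is played infinitely often, so

$$r_-\le\liminf_tX(h_t)\le(1-\delta)r_-+\delta v .$$

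Since $\delta<1$, inequality (5) holds exactly when $r_-=v$. □

**Proof of Proposition 3.** Fix $b$. At each possible $h$, the hypothesis, (4) and concavity give

$$\mu_h[\phi\circ U^h]\ge\mu_h[\phi\circ U^{h,b}]\ge\mu_h\Big[(1-\delta)\,\phi\circ R_b+\delta\sum_mF_{bm}\,(\phi\circ U^{hbm})\Big].$$

Lemma 3 yields $W(h)\ge\bar V(b,\mu_h)$. Thus $W(h_t)\ge v(\mu_t)\to v(\mu_\infty)$, and Proposition 2 applies.

Existence follows by the usual truncation argument (cf. Fudenberg and Levine, 1983). For each $N$, fix the actions after date $N$ arbitrarily. Working backwards, choose at each possible history of date at most $N$ an action that maximizes $W(h,\cdot)$. There are countably many histories and finitely many actions, so a subsequence of these strategies converges pointwise. Because $\delta<1$, each $W(h)$ and $W(h,b)$ is continuous under pointwise convergence of strategies. The inequalities therefore pass to the limit. □

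**Proof of Proposition 4.** (i) Here $V(h)\ge V(h,b)=\bar V(b,\mu_h)$ for every $b$, so Proposition 2 applies.

(ii) Here $V=W$, so Proposition 3 applies.

For the other two cases, fix a path on which Lemma 1 holds. By Proposition 2, it suffices to prove (5) for $V$ along it.

(iii) The models in $\Theta^*=\operatorname{supp}\mu_\infty$ agree on the outcome distribution of an action in $A_\infty$. They therefore agree on the cells of the common partition, and every action is $\mu_\infty$-unambiguous. The rest of the argument uses only this last fact. It implies that all the functions $x^h_k$ and $x^{h,b}_k$ are constant on $\Theta^*$.

Fix $\eta>0$ and consider pairs $(\lambda,x)\in\Delta(\Theta_0)\times J^{\Theta_0}$ with $x$ constant on $\Theta^*$. Those with $|C_\lambda(x)-\lambda[x]|\ge\eta$ form a compact set. On that set $\lambda(\Theta_0\setminus\Theta^*)$ is positive, hence at least some $\kappa>0$. So all the pairs considered satisfy

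$$|C_\lambda(x)-\lambda[x]|\le\lambda[e],\qquad\text{where }e=\eta+\frac{|J|}{\kappa}\,\mathbf 1_{\Theta_0\setminus\Theta^*}.$$

Thus $V(h)$ is within $\mu_h[e]$ of $\mu_h[U^h]$, and $V(h,b)$ is within $\mu_h[e]$ of $\mu_h[U^{h,b}]$. The one-deviation property gives $\mu_h[U^h]\ge\mu_h[U^{h,b}-2e]$ at every possible $h$. By (4), Lemma 3 applies with $y^h=U^h$ and $g=R_b-2e/(1-\delta)$. Consequently

$$V(h)\ge\mu_h[R_b]-\frac3{1-\delta}\,\mu_h[e].$$

Along the path, the right side tends to $\bar V(b,\mu_\infty)-3\eta/(1-\delta)$. Since $b$ and $\eta$ are arbitrary, (5) follows.

(iv) If no action is $\mu$-ambiguous, or if the $\mu$-ambiguous action $a^*$ belongs to $A_\infty$, then every action is $\mu_\infty$-unambiguous and the argument for (iii) applies. Otherwise, let $\mathcal H$ be the set of possible histories at which $\alpha$ does not play $a^*$. Then $h_t\in\mathcal H$ for all large $t$, so it suffices to show that $V(h)\ge v(\mu_h)$ on $\mathcal H$.

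Each action other than $a^*$ has a constant payoff on $\Theta_0$ and leaves beliefs unchanged. Let $c$ be the largest of these payoffs. By stationarity, the action chosen at $h\in\mathcal H$ is repeated forever. The one-deviation property forces its payoff to be $c$, so $V(h)=c$. Put

$$G(h)=\mu_h[\phi\circ R_{a^*}]-\phi(c),\qquad\gamma=\sup_{h\in\mathcal H}G(h).$$

It remains to show that $\gamma\le0$.

Suppose that $\gamma>0$. Let the DM deviate to $a^*$ at $h\in\mathcal H$, and let $h'$ be the history $k\ge1$ periods later. Take expectations with the model drawn from $\mu_h$. Repeated use of (1) gives $\mathbb E\,G(h')=G(h)$. Together with Jensen's inequality, it also gives

$$\begin{aligned}\mu_h[\phi\circ x^{h,a^*}_k]-\phi(c)&\ge\mathbb E\big[\mu_{h'}[\phi\circ R_{\alpha(h')}]\big]-\phi(c)\\&=\mathbb E\big[G(h')\mathbf 1_{\{h'\notin\mathcal H\}}\big]\\&=G(h)-\mathbb E\big[G(h')\mathbf 1_{\{h'\in\mathcal H\}}\big]\ \ge\ G(h)-\gamma .\end{aligned}$$

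This bound is uniform in $k$. Along a sequence of histories in $\mathcal H$ with $G(h)\to\gamma$, it yields

$$\liminf V(h,a^*)\ge(1-\delta)\,\phi^{-1}\big(\phi(c)+\gamma\big)+\delta c>c .$$

Since $V(h)=c$ on $\mathcal H$, this contradicts the one-deviation property. □
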